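\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rs}{\mathbf{r}^\star}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\EqRef}[1]{Eq.~(\ref{#1})}

\title{A Simpler Proof of Linear Convergence for Variance-Reduced\\
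Stochastic Gradient without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction lets a stochastic gradient algorithm converge with a constant step size.
Gong and Ye showed that Prox-SVRG and its projected variant VRPSG converge linearly on a class of
polyhedrally constrained or regularized problems that are not strongly convex. In this paper, we give
a simpler proof of their theorem. We split the objective gap into two nonnegative parts, one for the
loss and one for the regularizer. The gradient step controls the first part and the proximal step controls
the second, each by the expansion of one square. Thus we need no descent inequality between consecutive
iterates, and the correlation between the gradient error and the next iterate never appears. The same
splitting gives the Semi-Strongly Convex (SSC) inequality for constrained and regularized problems at
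once. The proof is self-contained, allows twice the step size and gives a smaller contraction factor
than the original theorem.
\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of an average of smooth convex losses under a constraint
or with a regularizer. When the number of losses is large, variance-reduced stochastic algorithms are a
standard choice. Johnson and Zhang \cite{jz} introduced SVRG and gave a very short proof of its linear
convergence for smooth, unconstrained, strongly convex problems. Xiao and Zhang \cite{xz} extended it
to the proximal algorithm Prox-SVRG. However, strong convexity fails for basic models such as Lasso with
more features than samples. Gong and Ye \cite{gy} proved that Prox-SVRG and its projected variant VRPSG
still converge linearly when the loss is a locally strongly convex function of a linear map and the
constraint or regularizer is polyhedral.

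Their proof has a geometric part and a stochastic part, and both have been revisited. The geometric
part is the Semi-Strongly Convex (SSC) inequality, now usually called quadratic growth. One describes the
optimal set by a linear system and applies Hoffman's bound \cite{hoffman,wl}; versions and extensions
appear in \cite{bs,nng,dl}. The stochastic part follows \cite{xz}. For smooth unconstrained problems it
can be replaced by the argument of Johnson and Zhang \cite{kns}. With a projection or a proximal step,
the usual proofs start from a descent inequality between consecutive iterates. This produces an inner
product of the gradient error with the next iterate, whose mean is not zero. In \cite{xz,gy} that term is
handled by an auxiliary full gradient step. Allen-Zhu and Yuan \cite{ay} use Young's inequality instead,
and the shortest analysis of Prox-SVRG that we know, written for strongly convex objectives by Fareed and
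Lodhi \cite{fl}, does the same. This raises a question: can the theorem of Gong and Ye be proved as directly
as the theorem of Johnson and Zhang?

In this paper, we show that it can. We move the gradient at an optimal solution from the loss to the
regularizer. This leaves the algorithm unchanged and writes the objective gap as $D+R$ with $D,R\geq0$.
The analyses in \cite{xz,gy,fl} use this only to bound $D$ by the gap. We keep $R$. The
argument of Johnson and Zhang then applies to $D$, the proximal step supplies $R$ in one line, and the
SSC inequality follows from the same two functions.

The individual tools are known. Salim et al.\ \cite[Lemma~2.1, Theorem~5.2]{scmr} split a gap into Bregman
divergences and bound them at different iterates, to obtain sublinear rates for stochastic primal-dual
algorithms. Theirs is the closest argument to our Lemma~\ref{lemma:step}. Evaluating the regularizer one step
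after the loss is older \cite{comid}. Linear shifts are used to prove quadratic growth in \cite{dl}, and
the last estimate in our Lemma~\ref{lemma:ssc} is a shortened form of the one in \cite{gy}. Our second moment
bound is that of \cite{jz}, with the smoothness inequality applied in both orders as in \cite{saga}.
Our contribution is to combine these tools into a proof of the whole theorem by one splitting and two short
lemmas.

\section{Linear Convergence of the Projected and Proximal Algorithms}

We recall the setting of \cite{gy}, introduce the splitting, and then state the algorithms and the results.

\subsection{Problems, Assumptions and Examples}

Let $X\in\RR^{n\times d}$ and $\bq\in\RR^d$. We consider
\begin{align}
\min_{\w\in\RR^d}\left\{F(\w)=f(\w)+r(\w)\right\},\quad\text{where } f(\w)=h(X\w)+\bq^T\w,\label{eq:prob}
\end{align}
in the following two cases. In each case we also define matrices $C$ and $A$ for later use.

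\medskip\noindent
\textbf{Constrained Problems}: $r$ is the indicator function of a polyhedron $\W=\{\w:C\w\leq\bb\}$, which
may be unbounded. Thus $F=f$ on $\W$. We set $A\w=(X\w,\bq^T\w)$.

\medskip\noindent
\textbf{Regularized Problems}: $\bq=\mathbf{0}$, and the epigraph $\{(\w,\varpi):r(\w)\leq\varpi\}$ is a
polyhedron $\{\x\in\RR^{d+1}:C\x\leq\bb\}$. We set $A(\w,\varpi)=(X\w,\varpi)$.

\medskip\noindent
The remaining assumptions of \cite{gy} on the problem are common to both cases:
\begin{itemize}
\item[\textbf{A1}] $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i$ is convex on $\RR^d$ and has an
$L_i$-Lipschitz gradient.
\item[\textbf{A2}] $h$ is continuously differentiable on its open domain, and strongly convex on each convex
compact subset of that domain.
\item[\textbf{A3}] The optimal value $F^\star$ is finite and the optimal set $\W^\star$ is not empty.
\end{itemize}
\textbf{Examples}: Least squares and logistic regression with an $\ell_1$ constraint or an $\ell_1$ penalty
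are of this form, as is the dual of the linear SVM \cite{gy}.

\subsection{Splitting of the Objective Gap and the SSC Inequality}

For a given $\z\in\W^\star$, define
\begin{align}
D(\w)=f(\w)-f(\z)-\nabla f(\z)^T(\w-\z),\qquad R(\w)=r(\w)-r(\z)+\nabla f(\z)^T(\w-\z).\nonumber
\end{align}
Both functions vanish at $\z$. By the convexity of $f$ and the optimality condition
$-\nabla f(\z)\in\partial r(\z)$,
\begin{align}
F-F^\star=D+R,\qquad D\geq0,\qquad R\geq0.\label{eq:split}
\end{align}
The linear term of $f$ cancels in $D$, so that
\begin{align}
D(\w)=h(X\w)-h(X\z)-\nabla h(X\z)^T(X\w-X\z).\label{eq:Dh}
\end{align}
If $\w$ is also optimal, then $D(\w)=0$ by \EqRef{eq:split}, and hence $X\w=X\z$ by \textbf{A2}. We write
$\rs$ for this common value.

\begin{definition}[\cite{gy}]
Let $\Pi_{\W^\star}$ be the Euclidean projection onto $\W^\star$. The SSC inequality holds at $\w$ with
constant $\beta>0$ if
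\begin{align}
F(\w)-F^\star\geq\frac{\beta}{2}\|\w-\Pi_{\W^\star}(\w)\|^2.\nonumber
\end{align}
\end{definition}

\subsection{Algorithms and Main Results}

Choose a step size $\eta>0$, an epoch length $m\geq1$, positive probabilities $p_1,\dots,p_n$ and
$\tw^0\in\dom(r)$. Epoch $k$ starts from $\w_0=\tw^{k-1}$. For $t=1,\dots,m$, it draws a fresh index $i$ with
probability $p_i$ and computes
\begin{align}
\bv_t&=\frac{\nabla f_i(\w_{t-1})-\nabla f_i(\w_0)}{np_i}+\nabla f(\w_0),\nonumber\\
\w_t&=\mathop{\arg\min}_{\w}\left\{\frac{1}{2\eta}\|\w-(\w_{t-1}-\eta\bv_t)\|^2+r(\w)\right\}.\label{eq:prox}
\end{align}
It returns $\tw^k=\frac1m\sum_{t=1}^m\w_t$. All these points lie in $\dom(r)$. For regularized problems this
is Prox-SVRG. For constrained problems, \EqRef{eq:prox} is the projection onto $\W$ and the algorithm is VRPSG.

We use the constants of \cite{gy}. Let $L_P=\max_iL_i/(np_i)$. Let $\theta>0$ be the Hoffman constant of
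$(C,A)$, defined in Supplement~\ref{app:aux}. Let $M,\mu>0$ be deterministic constants such that
\begin{itemize}
\item[\textbf{A4}] $F(\tw^k)-F^\star\leq M$ and $X\tw^k\in\mathcal{U}$ for all $k\geq0$, where $\mathcal{U}$ is a
convex set that contains $\rs$ and on which $h$ is $\mu$-strongly convex.
\end{itemize}
Finally, let
\begin{align}
\beta=\frac{1}{\theta^2\left(\frac{1+2\|\nabla h(\rs)\|^2}{\mu}+M\right)}.\label{eq:beta}
\end{align}

\begin{remark}\label{remark:bounded}
Gong and Ye assume that the iterates are bounded, and \textbf{A4} records the constants $M$ and $\mu$ that this
provides. Indeed, if the iterates stay in a fixed bounded set, then a closed ball $\mathcal{B}$ contains every
$\tw^k$ and an optimal solution. We may take $\mathcal{U}=X\mathcal{B}$ by \textbf{A2}. Moreover, $F$ is bounded
on $\mathcal{B}\cap\dom(r)$, because on its domain $r$ is a maximum of finitely many affine functions.
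\end{remark}

\begin{theorem}\label{theorem:main}
Let \textbf{A1}--\textbf{A4} hold and let $0<\eta\leq1/(2L_P)$. Then, for both constrained and regularized
problems and for all $k\geq0$,
\begin{align}
\E\left[F(\tw^k)-F^\star\right]\leq\rho_0^k\left(F(\tw^0)-F^\star\right),\quad\text{where }
\rho_0=2L_P\eta+\frac{1}{\beta\eta m}.\nonumber
\end{align}
\end{theorem}

\begin{corollary}[Theorems 1 and 2 of \cite{gy}]\label{cor:gy}
Let \textbf{A1}--\textbf{A3} hold, let the iterates be bounded, and let $0<\eta<1/(4L_P)$. If
\begin{align}
\rho=\frac{4L_P\eta(m+1)}{(1-4L_P\eta)m}+\frac{1}{\beta\eta(1-4L_P\eta)m}<1,\nonumber
\end{align}
then VRPSG and Prox-SVRG satisfy $\E[F(\tw^k)-F^\star]\leq\rho^k(F(\tw^0)-F^\star)$.
\end{corollary}

The corollary follows from Theorem~\ref{theorem:main} and Remark~\ref{remark:bounded}, because each term of
$\rho_0$ is smaller than the corresponding term of $\rho$.

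\section{Technical Proof}

Besides first-order optimality conditions, we use two classical facts: the basic inequality for smooth convex
functions (Lemma~\ref{lemma:smooth}) and Hoffman's bound (Lemma~\ref{lemma:hoffman}). The original proof needs
both as well. For completeness, we state and prove them in Supplement~\ref{app:aux}.

\subsection{Proof of the SSC Inequality in Both Settings}

\begin{lemma}\label{lemma:ssc}
Under \textbf{A1}--\textbf{A4}, the SSC inequality holds at every $\w=\tw^k$ with the constant $\beta$ in
\EqRef{eq:beta}.
\end{lemma}
\begin{proof}
Take $\z=\Pi_{\W^\star}(\w)$, and put $\be=X(\w-\z)$ and $\delta=\bq^T(\w-\z)+r(\w)-r(\z)$.
Apply Lemma~\ref{lemma:hoffman} to $\x=\w$, $\y=\z$ in the constrained case, and to $\x=(\w,r(\w))$,
$\y=(\z,r(\z))$ in the regularized case. In both cases $A(\x-\y)=(\be,\delta)$, and we obtain a point $\w'$ with
\begin{align}
X\w'=X\z,\qquad \bq^T\w'+r(\w')\leq\bq^T\z+r(\z),\qquad\|\w-\w'\|^2\leq\theta^2(\|\be\|^2+\delta^2).\nonumber
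\end{align}
The first two relations show that $\w'$ is optimal, so $\|\w-\z\|\leq\|\w-\w'\|$.

By the definition of $R$, we have $\delta=R(\w)-\nabla h(\rs)^T\be$. By \textbf{A4} and
Eqs.~(\ref{eq:split}), (\ref{eq:Dh}), we have $0\leq R(\w)\leq M$ and $\|\be\|^2\leq2D(\w)/\mu$. Therefore
\begin{align}
\frac{\|\w-\z\|^2}{2\theta^2}\leq\frac{1+2\|\nabla h(\rs)\|^2}{2}\|\be\|^2+R(\w)^2
\leq\frac{1+2\|\nabla h(\rs)\|^2}{\mu}D(\w)+MR(\w).\label{eq:sscfinal}
\end{align}
By \EqRef{eq:split}, the right-hand side is at most $(F(\w)-F^\star)/(\beta\theta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}

One step of the algorithm controls $D$ at the old iterate and $R$ at the new one.

\begin{lemma}\label{lemma:step}
Let \textbf{A1} hold, let $\z\in\W^\star$ and let $0<\eta\leq1/(2L_P)$. Let $\E_i$ denote the expectation over
the index drawn at step $t$, given the past. Then
\begin{align}
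\E_i\left[\|\w_t-\z\|^2+2\eta R(\w_t)\right]\leq\|\w_{t-1}-\z\|^2-2\eta D(\w_{t-1})+4L_P\eta^2D(\w_0).\nonumber
\end{align}
\end{lemma}
\begin{proof}
Write $\w=\w_{t-1}$ and $\bu=\bv_t-\nabla f(\z)$.

\emph{The proximal step.} Since $\partial R=\partial r+\nabla f(\z)$, the optimality condition of
\EqRef{eq:prox} reads $\w-\eta\bu=\w_t+\eta\bs$ with $\bs\in\partial R(\w_t)$. Since $R(\z)=0$, we have
$\bs^T(\w_t-\z)\geq R(\w_t)$, and so
\begin{align}
\|\w_t-\z\|^2+2\eta R(\w_t)\leq\|\w_t-\z+\eta\bs\|^2=\|\w-\z-\eta\bu\|^2.\label{eq:proxhalf}
\end{align}

\emph{The gradient step.} Let $\phi_i(\x)=[f_i(\x)-f_i(\z)-\nabla f_i(\z)^T(\x-\z)]/(np_i)$. This function is
convex, its gradient is $L_P$-Lipschitz, and its value and gradient vanish at $\z$. Moreover,
\begin{align}
\E_i\phi_i=D,\qquad\bu=\nabla\phi_i(\w)-\left(\nabla\phi_i(\w_0)-\E_i\nabla\phi_i(\w_0)\right),\qquad
\E_i\bu=\nabla D(\w).\nonumber
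\end{align}
We bound a variance by a second moment, and then apply Lemma~\ref{lemma:smooth} to $\phi_i$ with
$(\x,\y)=(\z,\w)$ and with $(\x,\y)=(\w_0,\z)$:
\begin{align}
\E_i\|\bu\|^2&\leq2\E_i\|\nabla\phi_i(\w)\|^2+2\E_i\|\nabla\phi_i(\w_0)\|^2\nonumber\\
&\leq4L_P\left[\nabla D(\w)^T(\w-\z)-D(\w)\right]+4L_PD(\w_0).\nonumber
\end{align}
The bracket is nonnegative by the convexity of $D$, and $4L_P\eta^2\leq2\eta$. Hence
\begin{align}
\E_i\|\w-\z-\eta\bu\|^2&=\|\w-\z\|^2-2\eta\nabla D(\w)^T(\w-\z)+\eta^2\E_i\|\bu\|^2\nonumber\\
&\leq\|\w-\z\|^2-2\eta D(\w)+4L_P\eta^2D(\w_0).\nonumber
\end{align}
Combining this with \EqRef{eq:proxhalf} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Condition on the first $k-1$ epochs, and fix $\z=\Pi_{\W^\star}(\w_0)$ for the whole of epoch $k$.
For the analysis only, run this epoch for one more step, and sum Lemma~\ref{lemma:step} in expectation over
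$t=1,\dots,m+1$. The distances telescope. Each of $\w_1,\dots,\w_m$ contributes both $D$ and $R$, which add up
to its objective gap. Dropping the nonnegative terms at $\w_{m+1}$, we get
\begin{align}
2\eta\sum_{t=1}^m\E\left[F(\w_t)-F^\star\right]
&\leq\|\w_0-\z\|^2+\left(4L_P\eta^2(m+1)-2\eta\right)D(\w_0)\nonumber\\
&\leq\|\w_0-\z\|^2+4L_P\eta^2mD(\w_0).\nonumber
\end{align}
Divide by $2\eta m$. The convexity of $F$, followed by Lemma~\ref{lemma:ssc} and $D\leq F-F^\star$, gives
\begin{align}
\E\left[F(\tw^k)-F^\star\right]\leq\frac{\|\w_0-\z\|^2}{2\eta m}+2L_P\eta D(\w_0)
\leq\rho_0\left(F(\tw^{k-1})-F^\star\right).\label{eq:epoch}
\end{align}
Taking the expectation over the earlier epochs and iterating proves the theorem.
\end{proof}

\begin{remark}
The shortest earlier route to Corollary~\ref{cor:gy} that we know combines the epoch analysis of \cite{fl} with
the SSC inequality as proved in \cite{gy} (compare \cite[Lemma~2.5]{bs}). Four steps of that route are absent
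here:
(a) the descent inequality between $\w_{t-1}$ and $\w_t$, together with the comparison of $L_P$ with the Lipschitz
constant of $\nabla f$;
(b) the estimate of $(\bv_t-\nabla f(\w_{t-1}))^T(\w_t-\z)$, a product of two dependent random vectors;
(c) the absorption of the inner objective gaps from the variance bound, which causes the factor $1-4L_P\eta$;
(d) the description of $\W^\star$ by a linear system and, for regularized problems, the identification of optimal
sets and projections with those of an equivalent constrained problem.
In their place we use \EqRef{eq:proxhalf}, one more term in the sum, and the optimality of $\w'$ in
Lemma~\ref{lemma:ssc}.
\end{remark}

\section{Conclusion}

We have proved the linear convergence theorem of Gong and Ye for VRPSG and Prox-SVRG from one splitting of the
objective gap. After the splitting, the constraint or regularizer adds a single inequality to the analysis of
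unconstrained SVRG, and the SSC inequality takes a few lines in both settings. The constant $\beta$ is that of
the original theorem, while the step size range is larger and the contraction factor is smaller.

\newpage
\begin{center}
{\large\textbf{Supplementary Material}}
\end{center}
\appendix

\section{Remarks on Theorem~\ref{theorem:main}}

\begin{itemize}
\item For $\eta=0.1/L_P$ and $m\approx100L_P/\beta$, the choice discussed in \cite{gy}, we get
$\rho_0\approx0.3$ in place of $\rho\approx5/6$. The step size $\eta=1/(4L_P)$, which is outside their range,
gives $\rho_0\leq3/4$ as soon as $m\geq16L_P/\beta$.
\item By Eqs.~(\ref{eq:split}), (\ref{eq:sscfinal}), the sum of $(1+2\|\nabla h(\rs)\|^2)/\mu$ and $M$ in
\EqRef{eq:beta} can be replaced by their maximum.
\item Lemma~\ref{lemma:step} and the first inequality in \EqRef{eq:epoch} use neither the form of $f$ nor
polyhedrality. Under \textbf{A1} and \textbf{A3}, the factor $\rho_0$ is therefore valid for any proper closed
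convex $r$ and any $\beta$ with which the SSC inequality holds at the points $\tw^k$. This includes
$\beta$-strongly convex objectives.
\end{itemize}

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas and their proofs are classical.

\begin{lemma}[{\cite[Theorem~2.1.5]{nesterov}}]\label{lemma:smooth}
If $\phi$ is convex on $\RR^d$ with an $L$-Lipschitz gradient, $L>0$, then for all $\x,\y$,
\begin{align}
\|\nabla\phi(\x)-\nabla\phi(\y)\|^2\leq2L\left[\phi(\x)-\phi(\y)-\nabla\phi(\y)^T(\x-\y)\right].\nonumber
\end{align}
\end{lemma}
\begin{proof}
Fix $\y$ and call the bracket $B(\x)$. The function $B$ is nonnegative and has the $L$-Lipschitz gradient
$\nabla\phi(\x)-\nabla\phi(\y)$. Hence $0\leq B(\x-\nabla B(\x)/L)\leq B(\x)-\|\nabla B(\x)\|^2/(2L)$.
\end{proof}

Call a pair $(\bl,\bn)$ \emph{basic} if $\bl\geq\mathbf{0}$ and the rows of $C$ and $A$ that have nonzero
coefficients in $C^T\bl+A^T\bn$ are linearly independent. There are finitely many sets of rows, so some
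$\theta>0$ satisfies
\begin{align}
\|(\bl,\bn)\|\leq\theta\,\|C^T\bl+A^T\bn\|\quad\text{for all basic pairs }(\bl,\bn).\label{eq:theta}
\end{align}
Our results hold with any such $\theta$. The least one is the Hoffman constant used in \cite{wl,gy}.

\begin{lemma}[Hoffman's bound \cite{hoffman}]\label{lemma:hoffman}
If $C\x\leq\bb$ and $C\y\leq\bb$, then there is a point $\x'$ such that $C\x'\leq\bb$, $A\x'=A\y$ and
$\|\x-\x'\|\leq\theta\|A(\x-\y)\|$.
\end{lemma}
\begin{proof}
The first two conditions define a polyhedron that contains $\y$. Let $\x'$ be the projection of $\x$ onto it.
The KKT conditions give $\x-\x'=C^T\bl+A^T\bn$, where $\bl\geq\mathbf{0}$ and $\lambda_j=0$ whenever
$(C\x')_j<b_j$. Choose such a pair with the fewest nonzero entries. This pair is basic. Otherwise we could move
it along a linear dependence among its rows until a nonzero entry first vanishes, without changing any sign.
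Thus \EqRef{eq:theta} and $\bl^T(C\x-\bb)\leq0$ give
\[
\|\x-\x'\|^2=\bl^T(C\x-\bb)+\bn^TA(\x-\y)\leq\theta\,\|\x-\x'\|\,\|A(\x-\y)\|.\qedhere
\]
\end{proof}

\end{document}
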